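\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\JS}{\widehat{\operatorname{JSD}}}
\newcommand{\Bm}{\widehat{\mathcal B}_m}

\title{A Short Proof of Brenier Map Recovery for CyclOT\\ via Kantorovich Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the recovery theorem of Xu et al.\ for CyclOT: global minimizers of the population objective approach the forward and reverse Brenier maps in $L^2$ as the discriminator level grows and the action weight $\lambda$ tends to zero, and their cycle loss is at most $\lambda W_2^2(\mu_0,\mu_1)$. The hypotheses and conclusions are unchanged. The proof tests the adversarial penalty on just two discriminators, built from the two Kantorovich potentials. This bounds the integral of the slack in the dual constraint along the learned maps. At almost every point the slack vanishes only at the value of the Brenier map, so recovery follows from bounded convergence. Weak convergence of measures is never used.
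\end{abstract}

\section{Introduction}

An optimal transport map can be learned from unpaired data by minimizing its transport cost while an adversary penalizes errors in its output distribution. CyclOT, introduced by Xu et al.~\cite{xu}, does this in both directions at once. It minimizes the sum of a quadratic action with weight $\lambda$, a Jensen--Shannon penalty restricted to a class of neural discriminators, and a cycle loss. The main theorem of that paper \cite[Theorem~4.4]{xu} says that the minimizers recover both Brenier maps. It assumes no regularity of the densities or of the optimal maps.

The proof in \cite{xu}, the only earlier one we know, works in spaces of probability measures. After bounding the minimum value, it shows that the discriminators identify measures. A compactness argument upgrades this to uniform separation in the Wasserstein distance. A second compactness argument, on couplings, gives convergence of transport plans, and approximation by continuous maps turns that into $L^2$ convergence. Finally, Wasserstein triangle inequalities divide the action between the two directions.

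This route controls the generated distributions against all continuous test functions. We show that one test function in each direction is enough.

\subsection{Our contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{One identity for both directions.} The dual slack along a pair of maps equals their excess action plus two moment errors, one for each Kantorovich potential. The action therefore need not be divided between the maps. See identity~\eqref{eq:identity}.

\item \textbf{A pointwise argument in place of convergence of plans.} If the slack at a typical point $x$ tends to zero, the images of $x$ converge to its Brenier image. This uses only compactness of the domain. See Lemma~\ref{lem:residual}.

\item \textbf{A scalar inequality in place of identification and separation.} The two moment errors are bounded using $\log(1+s)\ge s-s^2$. See Lemma~\ref{lem:jsd}.
\end{enumerate}

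Besides basic analysis, we use Kantorovich duality and Rademacher's theorem. These are the ingredients of the textbook construction of the Brenier maps themselves. We cite no stability theorem and rely on no result of \cite{xu}.

\subsection{Related work}

\paragraph{Adversarial Learning of Transport Maps.}
Lu et al.~\cite{lu} combined a transport cost with adversarial and cycle losses. Gonz\'alez-Sanz et al.~\cite{gonzalez} proved consistency of a penalized Wasserstein GAN when the optimal map is smooth. The theorem proved here is due to Xu et al.~\cite{xu}, and we keep the comparison argument that opens their proof. They also use discriminators $\frac12+tw$, differentiating at $t=0$ for every continuous $w$ to identify measures. We keep $t$ positive and take $w$ to be a potential.

\paragraph{Duality Gaps and Map Error.}
Bounding a map error by a duality gap is a standard method when the potentials are smooth or strongly convex \cite{hutter,li,makkuva}. Quantitative bounds without smoothness appear in \cite{cazelles,ruan}. Lemma~\ref{lem:residual} is an elementary qualitative form of this principle, and its first paragraph is the classical argument for Brenier's theorem \cite[Theorem~1.17]{santambrogio}. Closest to our approach are Selitskiy and Millard \cite[Theorems~3 and~4, Section~5.5]{selitskiy}. They study the one-directional form of the right side of \eqref{eq:identity} and prove an $L^2$ estimate for H\"older densities bounded below. They also insert the optimal potential as a test function to show that a Lipschitz marginal penalty is exact. We apply this device, after rescaling, to the restricted Jensen--Shannon penalty.

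\paragraph{Restricted Discriminators and Moment Matching.}
The view that a restricted adversarial loss controls moments is developed by Liu, Bousquet and Chaudhuri~\cite{liu} and by Zhang et al.~\cite{zhang}. The latter bound a single moment by approximating its test function with discriminators, which is also the idea of Lemma~\ref{lem:jsd}(b).

\subsection{Organization}

Section~\ref{sec:setup} fixes the setting and the hypotheses. Section~\ref{sec:recovery} contains the whole proof. Appendix~\ref{app:networks}, which the proof does not need, checks the hypotheses for universal network classes.

\section{Problem Setup \& Notation}\label{sec:setup}

\subsection{Quadratic optimal transport \& duality}

Throughout, $\X\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\mu_0,\mu_1$ are absolutely continuous probability measures on $\X$ with $W:=W_2(\mu_0,\mu_1)>0$. All maps are Borel, all integrals are over $\X$, and $f_\#\mu$ is the image of $\mu$ under $f$. The Brenier maps \cite{brenier} are the almost-everywhere unique maps $T^\star,S^\star:\X\to\X$ with
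\[
T^\star_\#\mu_0=\mu_1,\qquad S^\star_\#\mu_1=\mu_0,\qquad
\|T^\star-\operatorname{Id}\|_{L^2(\mu_0)}=\|S^\star-\operatorname{Id}\|_{L^2(\mu_1)}=W.
\]

Kantorovich duality \cite[Proposition~1.11 and Theorem~1.39]{santambrogio} provides Lipschitz functions $u,v:\X\to\mathbb R$ such that
\begin{equation}\label{eq:duality}
\Delta(x,y):=\tfrac12\|x-y\|^2-u(x)-v(y)\ge0\quad\text{on }\X\times\X,
\qquad
\int u\,d\mu_0+\int v\,d\mu_1=\tfrac12W^2.
\end{equation}
(The potentials are $c$-transforms of each other, so they inherit the Lipschitz constant of the cost.) We fix such a pair, call $\Delta$ the \emph{slack}, and set $K:=\max\{\|u\|_\infty,\|v\|_\infty\}>0$.

\subsection{Neural population objective}

Let $\mathcal F,\mathcal G$ be classes of maps $\X\to\X$, and let $\mathcal D_m\subset C(\X;(0,1))$, $m\in\mathbb N$, be classes of discriminators. For probability measures $P,Q$ on $\X$, put
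\[
\Phi_{P,Q}(D):=\log2+\frac12\int\log(1-D)\,dP+\frac12\int\log D\,dQ,
\qquad
\JS_m(P,Q):=\sup_{D\in\mathcal D_m}\Phi_{P,Q}(D).
\]
The CyclOT objective is $\mathcal E_{\lambda,m}:=\lambda\mathcal A+\Bm+\mathcal C$, where
\begin{align*}
\mathcal A(f,g)&:=\tfrac12\|f-\operatorname{Id}\|_{L^2(\mu_0)}^2+\tfrac12\|g-\operatorname{Id}\|_{L^2(\mu_1)}^2,\\
\Bm(f,g)&:=\JS_m(f_\#\mu_0,\mu_1)+\JS_m(g_\#\mu_1,\mu_0),\\
\mathcal C(f,g)&:=\|g\circ f-\operatorname{Id}\|_{L^2(\mu_0)}^2+\|f\circ g-\operatorname{Id}\|_{L^2(\mu_1)}^2.
\end{align*}
We write the recovery error as
\[
\operatorname{err}(f,g):=\|f-T^\star\|_{L^2(\mu_0)}+\|g-S^\star\|_{L^2(\mu_1)}.
\]

\subsection{Approximation hypotheses}

The theorem of \cite{xu} makes the following two assumptions on these classes.
\begin{enumerate}
\item[(G)] There are $(T_j,S_j)\in\mathcal F\times\mathcal G$ with $\operatorname{err}(T_j,S_j)\to0$ and $\mathcal C(T_j,S_j)\to0$.
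\item[(D)] The classes $\mathcal D_m$ increase with $m$, each contains the constant $\frac12$, and their union is uniformly dense in $C(\X;(0,1))$. For each $m$, the sets $\{\log D:D\in\mathcal D_m\}$ and $\{\log(1-D):D\in\mathcal D_m\}$ are compact in $C(\X)$.
\end{enumerate}
Since $\Phi_{P,Q}(\frac12)=0$, hypothesis (D) gives $\JS_m\ge0$. In Section~4 of \cite{xu}, $\Phi$ is written with $D$ and $1-D$ exchanged. Hypothesis (D) is invariant under this exchange, so our proof covers both conventions.

\section{Global Recovery of the Brenier Maps}\label{sec:recovery}

Define the \emph{residual} of two maps $f,g:\X\to\X$ by
\[
\mathcal R(f,g):=\int\Delta(x,f(x))\,d\mu_0(x)+\int\Delta(g(y),y)\,d\mu_1(y).
\]
Expanding $\Delta$ and using the equality in \eqref{eq:duality} once in each integral, we get
\begin{equation}\label{eq:identity}
\mathcal R(f,g)=\mathcal A(f,g)-W^2+\int v\,d(\mu_1-f_\#\mu_0)+\int u\,d(\mu_0-g_\#\mu_1).
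\end{equation}
We show that a small residual forces a small error, and then that minimizers have a small residual.

\subsection{Two elementary ingredients}

\begin{lemma}[Small residual implies small error]\label{lem:residual}
For every $\varepsilon>0$ there is $\delta>0$ such that all maps $f,g:\X\to\X$ with $\mathcal R(f,g)\le\delta$ satisfy $\operatorname{err}(f,g)<\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:identity}, $\mathcal R(T^\star,S^\star)=0$, so $\Delta(x,T^\star(x))=0$ for $\mu_0$-a.e.\ $x$. The boundary of a convex set is Lebesgue-null, and a Lipschitz function is differentiable almost everywhere (Rademacher). Hence $\mu_0$-a.e.\ $x$ is an interior point of $\X$ at which $u$ is differentiable. If $\Delta(x,y)=0$ at such a point, then $x$ minimizes $\Delta(\cdot,y)$, which forces $y=x-\nabla u(x)$. Thus
\begin{equation}\label{eq:zero}
\text{for $\mu_0$-a.e.\ $x$, the only zero of $\Delta(x,\cdot)$ in $\X$ is $T^\star(x)$.}
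\end{equation}
Symmetrically, for $\mu_1$-a.e.\ $y$, the only zero of $\Delta(\cdot,y)$ is $S^\star(y)$.

If the lemma fails for some $\varepsilon$, there are pairs with $\mathcal R(f_n,g_n)\le2^{-n}$ and $\operatorname{err}(f_n,g_n)\ge\varepsilon$. The nonnegative series $\sum_n\Delta(x,f_n(x))$ has finite $\mu_0$-integral, so its terms tend to zero for $\mu_0$-a.e.\ $x$. For these $x$, every cluster point of $(f_n(x))$ in the compact set $\X$ is a zero of the continuous function $\Delta(x,\cdot)$. By \eqref{eq:zero}, $f_n\to T^\star$ $\mu_0$-a.e., and hence in $L^2(\mu_0)$ by bounded convergence. In the same way $g_n\to S^\star$ in $L^2(\mu_1)$, a contradiction.
\end{proof}

\begin{lemma}[Upper \& lower bounds for neural JSD]\label{lem:jsd}
Assume \textnormal{(D)}.
\begin{enumerate}
\item[\textnormal{(a)}] Let $\mu$ be a probability measure on $\X$, and let $h_j,h:\X\to\X$ satisfy $h_j\to h$ in $L^2(\mu)$. Then $\JS_m((h_j)_\#\mu,h_\#\mu)\to0$ for each fixed $m$.
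\item[\textnormal{(b)}] For each $t\in(0,1/(4K)]$ there is $M(t)\in\mathbb N$ such that, for all $m\ge M(t)$, both $w\in\{u,v\}$, and all probability measures $P,Q$ on $\X$,
\[
\int w\,d(Q-P)\le\frac{\JS_m(P,Q)}{t}+5K^2t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In terms of $s=2D-1$,
\begin{equation}\label{eq:phi}
\Phi_{P,Q}(D)=\frac12\int\log(1-s)\,dP+\frac12\int\log(1+s)\,dQ.
\end{equation}

(a) The class $\mathcal D_m$ is compact in $C(\X)$, being the image of a compact set under $\ell\mapsto e^\ell$. So it is uniformly equicontinuous. As $0<D<1$, for each $\eta>0$ there is therefore $r>0$ with $|D(y)-D(z)|\le\eta+\|y-z\|/r$ for all $D\in\mathcal D_m$ and $y,z\in\X$. Using $\log(1\pm s)\le\pm s$ in \eqref{eq:phi}, we obtain
\[
0\le\JS_m((h_j)_\#\mu,h_\#\mu)\le\sup_{D\in\mathcal D_m}\int(D\circ h-D\circ h_j)\,d\mu\le\eta+\frac{\|h_j-h\|_{L^2(\mu)}}{r}.
\]
Let $j\to\infty$ and then $\eta\to0$.

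(b) The function $H=\frac12+tw$ takes values in $[\frac14,\frac34]$. Since $\log(1\pm s)\ge\pm s-s^2$ for $|s|\le\frac12$, formula \eqref{eq:phi} with $s=2tw$ gives
\[
\Phi_{P,Q}(H)\ge t\int w\,d(Q-P)-4K^2t^2.
\]
By density, choose $D_w\in\bigcup_m\mathcal D_m$ so close to $H$ that $\log D_w$ and $\log(1-D_w)$ are uniformly within $K^2t^2$ of $\log H$ and $\log(1-H)$. Then $\Phi_{P,Q}(D_w)\ge t\int w\,d(Q-P)-5K^2t^2$ for all $P,Q$. The classes increase, so any level containing both $D_u$ and $D_v$ serves as $M(t)$.
\end{proof}

\subsection{Recovery of the Brenier pair}

\begin{theorem}[{Xu et al.\ \cite[Theorem~4.4]{xu}}]\label{thm:main}
In the setting of Section~\ref{sec:setup}, assume \textnormal{(G)} and \textnormal{(D)}. For each $m\in\mathbb N$ and $\lambda>0$, suppose that $\mathcal E_{\lambda,m}$ attains its minimum on $\mathcal F\times\mathcal G$, and let $(f_{\lambda,m},g_{\lambda,m})$ be any minimizer. Then for every $\varepsilon>0$ there are $M_\varepsilon\in\mathbb N$ and $\alpha_\varepsilon>0$ such that
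\[
\|f_{\lambda,m}-T^\star\|_{L^2(\mu_0)}+\|g_{\lambda,m}-S^\star\|_{L^2(\mu_1)}<\varepsilon
\qquad\text{and}\qquad
\mathcal C(f_{\lambda,m},g_{\lambda,m})\le\lambda W^2
\]
for all $m\ge M_\varepsilon$ and $0<\lambda\le\alpha_\varepsilon/W^2$.
\end{theorem}

\begin{proof}
Write $(f,g)=(f_{\lambda,m},g_{\lambda,m})$. There are two steps.

\paragraph{Step 1: Bounding the minimum.}
Fix any $m$ and $\lambda$. Along the sequence in (G), we have $\mathcal C(T_j,S_j)\to0$ by assumption, $\mathcal A(T_j,S_j)\to W^2$ by continuity of the $L^2$ norms, and $\Bm(T_j,S_j)\to0$ by Lemma~\ref{lem:jsd}(a). Hence $\mathcal E_{\lambda,m}(f,g)\le\lambda W^2$. Each term of the objective is nonnegative, so
\begin{equation}\label{eq:bounds}
\mathcal A(f,g)\le W^2,\qquad \Bm(f,g)\le\lambda W^2,\qquad \mathcal C(f,g)\le\lambda W^2.
\end{equation}
The last inequality is the claimed cycle bound.

\paragraph{Step 2: Bounding the residual.}
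Let $0<t\le1/(4K)$ and $m\ge M(t)$. Applying Lemma~\ref{lem:jsd}(b) to the two integrals in \eqref{eq:identity} gives
\begin{equation}\label{eq:key}
\mathcal R(f,g)\le\mathcal A(f,g)-W^2+\frac{\Bm(f,g)}{t}+10K^2t.
\end{equation}
Given $\varepsilon$, take $\delta$ from Lemma~\ref{lem:residual} and set
\[
t:=\min\Bigl\{\frac1{4K},\frac{\delta}{1+10K^2}\Bigr\},\qquad M_\varepsilon:=M(t),\qquad\alpha_\varepsilon:=t^2.
\]
If $m\ge M_\varepsilon$ and $\lambda W^2\le\alpha_\varepsilon$, then \eqref{eq:bounds} and \eqref{eq:key} yield $\mathcal R(f,g)\le t+10K^2t\le\delta$. By Lemma~\ref{lem:residual}, $\operatorname{err}(f,g)<\varepsilon$.
\end{proof}

\subsection{Discriminator level \& action weight}

The proof shows what the level $M_\varepsilon$ has to provide: good approximations of the two functions $\frac12+tu$ and $\frac12+tv$. Density of the discriminators is used nowhere else.

If the level is allowed to depend on $\lambda$, the cycle bound improves from first to second order. Let $\lambda\le1/(4K)$ and $m\ge M(\lambda)$. Take $t=\lambda$ in \eqref{eq:key}, multiply by $\lambda$, and add the cycle loss. Every minimizer $(f,g)$ then satisfies
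\[
\lambda\mathcal R(f,g)+\mathcal C(f,g)\le\mathcal E_{\lambda,m}(f,g)-\lambda W^2+10K^2\lambda^2\le10K^2\lambda^2.
\]

\appendix

\section{The Hypotheses for Universal Network Classes}\label{app:networks}

Properties (G) and (D) are assumptions of Theorem~\ref{thm:main}, both here and in \cite{xu}. That paper also checks them for concrete networks. We include a condensed verification, based on the same ideas, so that the application to networks is self-contained too.

\subsection{Generators}

Suppose that $\mathcal F$ and $\mathcal G$ are uniformly dense subsets of $C(\X;\X)$. This holds for the $\X$-valued members of any dense subset of $C(\X;\mathbb R^d)$: contract the target map slightly toward an interior point of $\X$, and every sufficiently close approximation is $\X$-valued. We derive (G).

By \eqref{eq:zero}, its symmetric form, and $T^\star_\#\mu_0=\mu_1$, we have $S^\star\circ T^\star=\operatorname{Id}$ $\mu_0$-a.e. Likewise $T^\star\circ S^\star=\operatorname{Id}$ $\mu_1$-a.e. Given $\eta>0$, Lusin's theorem, Tietze extension and projection onto $\X$ give $f,g\in C(\X;\X)$ with $\mu_0\{f\ne T^\star\}\le\eta$ and $\mu_1\{g\ne S^\star\}\le\eta$. Then $g\circ f=\operatorname{Id}$ $\mu_0$-a.e.\ outside $\{f\ne T^\star\}\cup(T^\star)^{-1}\{g\ne S^\star\}$, a set of $\mu_0$-measure at most $2\eta$. The symmetric statement holds for $f\circ g$, so
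\[
\|f-T^\star\|_{L^2(\mu_0)}^2+\|g-S^\star\|_{L^2(\mu_1)}^2+\mathcal C(f,g)\le6\eta\operatorname{diam}(\X)^2.
\]
The left side is continuous on $C(\X;\X)^2$ in the uniform norm, because composition is. Its infimum over the dense set $\mathcal F\times\mathcal G$ is therefore zero, which is (G).

\subsection{Discriminators}

Let $\sigma$ be the logistic function. Suppose that the classes $\mathcal D_m$ increase, and that each consists of $\frac12$ and the functions $\sigma\circ\ell_\theta$ from finitely many architectures with continuous activations and compact parameter sets. Suppose also that the logits $\ell_\theta$ of all levels together are dense in $C(\X)$.

For each architecture, $(\theta,x)\mapsto\ell_\theta(x)$ is continuous on a compact set, so $\theta\mapsto\ell_\theta$ is continuous into $C(\X)$. The logits of one level thus form a compact set. The functions $\log\sigma$ and $\log(1-\sigma)$ are Lipschitz, which gives the compactness in (D). The density in (D) follows because $\ell\mapsto\sigma\circ\ell$ maps $C(\X)$ continuously onto $C(\X;(0,1))$.

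\end{document}
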